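\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}

\title{\bf Privacy-aware Gaussian Process Regression\\ beyond Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to release the training data of a Gaussian process model when the posterior covariance at sensitive inputs must stay above a given level. Tuo, Chen and Bhattacharya found the best release among those that add independent Gaussian noise. We optimize over all randomized mappings. A one-parameter family of kriging formulas determines exactly which accuracy requirements can be met, and one eigenvalue problem yields a release that meets them. This release minimizes the worst-direction error. For one sensitive input it also minimizes the total squared error. In general, we approach the least total error within a factor $1+\varepsilon$ by a number of spectral decompositions that is polylogarithmic in the sample size and the conditioning. The results extend to infinite sets of sensitive inputs. We also determine the loss from using the optimal additive noise. After the best post-processing, it is a sharp factor of four for one sensitive input, and it is unbounded for two.
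\end{abstract}

\section{Introduction}\label{sec:intro}

This article asks how accurate a published regression model can be when some of its predictions must remain uncertain. A satellite operator, for instance, may need to share a trajectory so that others can avoid collisions, while concealing the segment that contains a maneuver. The operator needs to know whether the two requirements are compatible and, if so, what to publish.

\citet{tuo} formulated this problem for Gaussian process (GP) regression. They perturb the responses by independent Gaussian noise and minimize its total variance, subject to a lower bound on the posterior covariance at the sensitive inputs. Their main theorem identifies the best noise covariance as the positive semi-definite (PSD) part of an explicit matrix. The underlying formulation allows any randomized mapping of the data, but they leave that general problem unsolved. They also point out that their method gives no assurance that the released predictions are accurate enough to use.

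Here we remove the restriction to additive noise. Theorem~\ref{Th:main} describes every bound on the error matrix that a private mapping can meet, and constructs the mapping explicitly. The construction replaces the Euclidean inner product behind the PSD part with an indefinite one. Theorem~\ref{Th:trace} treats the total squared error, which is the criterion of \citet{tuo}. The optimal error matrix is unique and is explicit for one sensitive input, and in general the optimal value can be approached at nearly cubic cost. Theorem~\ref{Th:kernel} decides whether privacy on one region is compatible with a prescribed predictive accuracy on another. Theorem~\ref{Th:compare} shows that the gain over the additive solution can be arbitrarily large, even if that solution is optimally denoised.

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:formulation} states the problem and reviews earlier work. The method is developed in Section~\ref{sec:meth} and compared with additive noise in Section~\ref{sec:compare}. Section~\ref{sec:discussion} discusses limitations. All proofs are in the Supplementary Material at the end of the article.

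\section{Notation for GP models}\label{sec:notation}

Let $f$ be a GP on $\mathbb{R}^d$ with known mean function $m$ and positive definite covariance function $K$. The responses at $X=(x_1,\ldots,x_n)$ are $Y=f(X)+e$, where $e\sim N(0,V)$ is independent of $f$. We write $K_{S,X}$ for the matrix of kernel values between two finite sets $S$ and $X$. Thus $Y\sim N(M,C)$, with
\[
M:=m(X),\qquad C:=K_{X,X}+V>0.
\]

Inequalities between Hermitian matrices refer to the PSD order, and $R^*$ is the conjugate transpose of $R$. The PSD part $B^+$ of a symmetric matrix $B$ is obtained by setting its negative eigenvalues to zero. If $Q\geq0$ and $D$ is symmetric, then $QD$ has the same eigenvalues as $Q^{1/2}DQ^{1/2}$. We denote the largest by $\lambda_{\max}(QD)$.

\section{Inferential privacy under general mappings}\label{sec:formulation}

We use the inferential privacy framework of \citet{calmon}. A \textit{mapping} produces a square-integrable vector $W\in\mathbb{R}^n$ from $Y$ and independent randomness. The user knows $X$, the prior and the mapping. Given a finite set $S$ of sensitive inputs and a tolerance matrix $\Delta>0$, we call the mapping \textit{private} if
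\begin{equation}\label{privacy}
\Cov[f(S)\mid W]\geq K_{S,S}-\Delta\quad\text{almost surely}.
\end{equation}
Its \textit{error matrix} is $\mathcal{E}(W):=\E[(Y-W)(Y-W)^T]$. The trace of $\mathcal{E}(W)$ is the total squared error, and its largest eigenvalue is the error in the worst direction. Put
\[
G:=K_{X,S}\Delta^{-1}K_{S,X},\qquad B:=G-C.
\]
For $W=Y+Z$ with independent $Z\sim N(0,\Sigma)$, condition \eqref{privacy} becomes $\Sigma\geq B$. Theorem~1 of \citet{tuo} states that $B^+$ is the unique minimizer of $\Tr(\Sigma)$ subject to $\Sigma\geq B$ and $\Sigma\geq0$.

Several related problems have been studied. \citet{das} design additive noise under bounds on error covariances by linear matrix inequalities. \citet{hayati} optimize a linear transformation together with the noise, using convex programming and a mutual information criterion. Optimal linear Gaussian mappings for various scalar privacy criteria are given by \citet{akyol}, \citet{kazikli} and \citet{nageswaran}. More generally, quadratic disclosure problems with Gaussian priors reduce to semi-definite programming (SDP) over the posterior covariance \citep{tamura,sayin}. In our setting this known reduction takes the following form. Define the compact convex set
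\begin{equation}\label{feasible}
\cD:=\left\{D:\ 0\leq D\leq C,\ \ G^{1/2}C^{-1}(C-D)C^{-1}G^{1/2}\leq I\right\}.
\end{equation}

\begin{lemma}\label{Le:reduction}
If a mapping is private, then $D=\E\Cov[Y\mid W]$ belongs to $\cD$, and $\mathcal{E}(W)\geq D$. Conversely, for each $D\in\cD$ the mapping
\begin{equation}\label{release}
W=Y-DC^{-1}(Y-M)+Z,\qquad Z\sim N(0,\,D-DC^{-1}D),
\end{equation}
with $Z$ drawn independently, is private and has $\mathcal{E}(W)=\Cov[Y\mid W]=D$.
\end{lemma}

The set $\cD$ involves $n(n+1)/2$ unknowns and three matrix inequalities, whereas the PSD part solves a problem with two. Our contribution is to solve optimization problems over $\cD$ by spectral methods.

The closest mathematical precedents come from other fields. In a study of quantum measurements, \citet{wolf} showed that the existence of a matrix between two lower and two upper bounds is decided by a one-parameter eigenvalue test. For invertible $G$, the test in part~1) of Theorem~\ref{Th:main} can also be derived from theirs by a congruence and a Schur complement. Their proof uses duality and does not produce the intermediate matrix, which is what a data owner needs. Our proof is constructive. It uses the classical invariant subspace theorem of Pontryagin \citep[see][]{glr}, and the description of extremal bounds of two matrices by subspaces \citep{stott}. A related passage from eigenvalue counts to subspaces appears in \citet{lisze}.

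\section{Methodology}\label{sec:meth}

\subsection{Optimal mappings with finitely many sensitive inputs}

Let $B$ have $p$ positive and $q$ negative eigenvalues. Then $p\leq\operatorname{rank}G\leq|S|$. If $p=0$, the raw data are already private, so we assume $p\geq1$. Factor
\[
B=LJL^T,\qquad J:=\diag(I_p,-I_q),
\]
where $L$ is real and has full column rank. For $0\leq\tau<1$, define
\begin{equation}\label{Phi}
C_\tau:=(1-\tau)C+\tau G,\qquad \Phi_\tau:=C-CC_\tau^{-1}C.
\end{equation}
The matrices $\Phi_\tau$ will be lower bounds on the error. They are indefinite in general.

We now describe the construction. Call a complex $(p+q)\times p$ matrix $R$ \textit{admissible} if it has rank $p$ and $R^*JR\geq0$. For such a matrix, set
\begin{equation}\label{solution}
D(R):=\operatorname{Re}\left\{LR\left[R^*(J+L^TC^{-1}L)R\right]^{-1}R^*L^T\right\},
\end{equation}
where the real part is taken entrywise. Given a weight matrix $Q\geq0$ and a real number $\lambda$, we say that an admissible $R$ is \textit{adapted to} $(Q,\lambda)$ if its column space is invariant under
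\begin{equation}\label{T}
T:=JL^T(Q-\lambda C^{-1})L.
\end{equation}

\begin{theorem}\label{Th:main}
For any $C>0$ and $G\geq0$ with $p\geq1$, the following hold.
\begin{enumerate}[1)]
\item A symmetric matrix $U$ satisfies $U\geq D$ for some $D\in\cD$ if and only if
\begin{equation}\label{test}
U\geq\Phi_\tau\quad\text{for all }\tau\in[0,1).
\end{equation}
\item For every $Q\geq0$,
\[
\min_{D\in\cD}\lambda_{\max}(QD)=\lambda_{opt}(Q):=\sup_{0\leq\tau<1}\lambda_{\max}(Q\Phi_\tau).
\]
\item An adapted matrix exists for every $(Q,\lambda)$. If $\lambda>0$ and $\lambda\geq\lambda_{opt}(Q)$, then every $R$ adapted to $(Q,\lambda)$ satisfies
\[
D(R)\in\cD,\qquad \lambda_{\max}(QD(R))\leq\lambda,\qquad \Tr(QD(R))\leq p\lambda.
\]
\end{enumerate}
\end{theorem}

By Lemma~\ref{Le:reduction}, condition \eqref{test} holds exactly when some private mapping, linear or not, has $\mathcal{E}(W)\leq U$. To meet such a bound $U>0$, take $Q=U^{-1}$ and $\lambda=1$. To minimize the worst-direction error, take $Q=I$ and $\lambda=\lambda_{opt}(I)$. The release is then generated as follows.
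\begin{enumerate}[Step 1.]
\item Find an adapted $R$. If $T$ has distinct eigenvalues, take as columns one eigenvector for each eigenvalue with positive imaginary part, and one for each real eigenvalue whose eigenvector $z$ has $z^*Jz>0$. Lemma~\ref{Le:exist} below covers repeated eigenvalues.
\item Form $D=D(R)$ by \eqref{solution}.
\item Draw $W$ from \eqref{release}.
\end{enumerate}

The additive solution corresponds to $Q=I$ and $\lambda=0$. If $L$ comes from the spectral decomposition of $B$, then $T$ is diagonal in this case and $R=(I_p,0)^T$ is adapted. The Woodbury identity shows that $D(R)$ equals
\begin{equation}\label{Dadd}
D_{add}:=C-C(C+B^+)^{-1}C,
\end{equation}
the posterior covariance of $Y$ under the release of \citet{tuo}. Thus \eqref{solution} places their solution in a one-parameter family, whose member at $\lambda=\lambda_{opt}(I)$ has the least worst-direction error among all mappings.

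\begin{example}\label{Ex:1}
Let $n=2$, $M=0$, $V=0$, $S=\{x_1\}$ and $\Delta=1$. For $\sigma>0$, suppose
\[
C=\begin{pmatrix}2&\sigma\\ \sigma&\sigma^2\end{pmatrix},\qquad\text{so that}\qquad
B=\begin{pmatrix}2&\sigma\\ \sigma&0\end{pmatrix}.
\]
Privacy forces a mean squared error of at least $1$ in the first coordinate. Take $Q=I$ and $\lambda=1$. Then
\[
LTL^{-1}=B(I-C^{-1})=\begin{pmatrix}1&\sigma\\0&1\end{pmatrix}.
\]
Hence $LR=(1,0)^T$ up to scale, and $D(R)=\diag(1,0)$. The release is $W=(y_2/\sigma,\,y_2)^T$, which replaces the sensitive response by its kriging prediction. Its total error is $1$, while the best additive noise has total error $\Tr(B^+)=1+\sqrt{1+\sigma^2}$.
\end{example}

\subsection{Minimizing the total squared error}\label{sec:trace}

Let $t_{opt}$ be the minimum of $\E\|Y-W\|^2$ over all private mappings. By Lemma~\ref{Le:reduction} and Theorem~\ref{Th:main},
\begin{equation}\label{cover}
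t_{opt}=\min_{D\in\cD}\Tr(D)=\min\{\Tr(U):\ U\geq\Phi_\tau\text{ for all }\tau\in[0,1)\}.
\end{equation}
The second form has only lower bounds on its unknown, so a violated constraint can be repaired by adding a PSD part. Moreover, logarithmically many values of $\tau$ suffice up to a small relative error. We combine these facts with the matrix exponentiated gradient update of \citet{tsuda} and \citet{arora}.

Fix $\varepsilon\in(0,1]$, and put $\ell:=\lambda_{\max}(\Phi_{1/2})$, $\rho:=\Tr(B^+)/\ell$ and $\tau_j:=(1+\varepsilon)^{-j}$. Let $r$ be the least positive integer with $\tau_r\leq\varepsilon/\rho$, and set
\[
\eta:=\varepsilon/r,\qquad \theta:=(1+\varepsilon)\eta,\qquad
\nu:=\left\lceil r\varepsilon^{-2}\{1+\log(2n\rho)\}\right\rceil.
\]
\begin{enumerate}[Step 1.]
\item Start from $U_1=(\ell/n)I$. For $k=1,\ldots,\nu$, compute $P_{kj}=(\Phi_{\tau_j}-U_k)^+$ for $j=1,\ldots,r$. Let $\Pi_k$ be the sum of the orthogonal projections onto their ranges, and put
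\[
\hat U_k=U_k+\sum_{j=1}^rP_{kj},\qquad
U_{k+1}=\frac{\exp(\log U_k+\eta\Pi_k)}{1+\theta}.
\]
\item Let $\hat U$ be the $\hat U_k$ of least trace, and put $U=(1+\varepsilon)\hat U+\tau_rB^+$.
\item Return $D_\varepsilon=D(R)$, where $R$ is adapted to $(U^{-1},1)$.
\end{enumerate}

\begin{theorem}\label{Th:trace}
Under the conditions of Theorem~\ref{Th:main}, the following hold.
\begin{enumerate}[1)]
\item The trace has a unique minimizer $D_{opt}$ on $\cD$. A private mapping attains $t_{opt}$ if and only if $\mathcal{E}(W)=D_{opt}$.
\item If $R$ is adapted to $(I,\lambda_{opt}(I))$, then
\[
\lambda_{opt}(I)\leq t_{opt}\leq\Tr(D(R))\leq p\,\lambda_{opt}(I).
\]
If $p=1$, as is the case for one sensitive input, then $D_{opt}=D(R)$ and $t_{opt}=\sup_{0\leq\tau<1}\lambda_{\max}(\Phi_\tau)$.
\item For every $p$, we have $D_\varepsilon\in\cD$ and $\Tr(D_\varepsilon)\leq(1+6\varepsilon)t_{opt}$. The procedure uses one adapted matrix and
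\[
O\left(\varepsilon^{-4}\log^2(2\rho/\varepsilon)\log(2n\rho)\right)
\]
spectral decompositions of symmetric $n\times n$ matrices. Here $1\leq\rho\leq p\kappa\{1+\lambda_{\max}(C^{-1}G)\}$, where $\kappa$ is the condition number of $C$.
\end{enumerate}
\end{theorem}

The approximation in part~3) affects only the utility, and \eqref{privacy} holds exactly. For the choice $\Delta=\alpha K_{S,S}$ with $0<\alpha<1$, used by \citet{tuo}, we have $G\leq C/\alpha$ and hence $\rho\leq2p\kappa/\alpha$. For fixed $\varepsilon$, the cost therefore exceeds that of computing $B^+$ only by logarithmic factors.

\subsection{Kernel constraints and infinite input sets}\label{sec:kernel}

Now let $S\subset\mathbb{R}^d$ be any non-empty set, and let $H$ be a positive definite kernel on $S$. Following \citet{tuo}, we call a mapping \textit{private on $S$} if \eqref{privacy} holds for every finite $S_0\subset S$ with $\Delta=H_{S_0,S_0}$. Write $G(S_0)=K_{X,S_0}H_{S_0,S_0}^{-1}K_{S_0,X}$.

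Accuracy can be specified in the same way. Given a set $X_*\subset\mathbb{R}^d$ of target inputs and a symmetric kernel $\Xi$ on it, call a mapping \textit{accurate on $X_*$} if
\[
\E\Cov[f(X_0)\mid W]\leq\Xi_{X_0,X_0}\quad\text{for every finite }X_0\subset X_*.
\]
Let $\mathcal{N}_H(S)$ be the reproducing kernel Hilbert space of $H$ on $S$.

\begin{theorem}\label{Th:kernel}
For any such $S,H,X_*$ and $\Xi$, the following hold.
\begin{enumerate}[1)]
\item Some mapping is both private on $S$ and accurate on $X_*$ if and only if
\begin{equation}\label{kerneltest}
\Xi_{X_0,X_0}\geq K_{X_0,X_0}-K_{X_0,X}\{(1-\tau)C+\tau G(S_0)\}^{-1}K_{X,X_0}
\end{equation}
for all $\tau\in[0,1)$ and all finite $S_0\subset S$ and $X_0\subset X_*$. The mapping can then be taken of the form \eqref{release}.
\item Suppose $K(\cdot,x_i)\in\mathcal{N}_H(S)$ for each $i$, and let $G(S)$ be the Gram matrix of these functions in $\mathcal{N}_H(S)$. Then Lemma~\ref{Le:reduction} and Theorems~\ref{Th:main} and~\ref{Th:trace} apply to privacy on $S$ with $G=G(S)$, and $G(S)$ may replace $G(S_0)$ in \eqref{kerneltest}.
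\end{enumerate}
\end{theorem}

The right side of \eqref{kerneltest} is the usual predictive covariance, with $C$ moved along the segment toward $G(S_0)$. Part~1) needs no continuity or compactness, and it applies even when $G(S)$ does not exist.

\section{Comparison with additive noise}\label{sec:compare}

Additive noise can be improved by denoising the release, a device also used in differential privacy \citep{balle}. The best post-processing of the release of \citet{tuo} is the posterior mean of $Y$, whose error matrix is $D_{add}$ in \eqref{Dadd}. We compare $t_{opt}$ with both the raw error $\Tr(B^+)$ and the denoised error $\Tr(D_{add})$.

\begin{theorem}\label{Th:compare}
Whenever $p\geq1$, we have $t_{opt}\leq\Tr(D_{add})<\Tr(B^+)$. If $p=1$, then
\[
\Tr(D_{add})<4\,t_{opt}.
\]
Moreover, fix $\alpha\in(0,1)$, let $V=0$, $S\subset X$ and $\Delta=\alpha K_{S,S}$, and let $K$ range over continuous positive definite kernels.
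\begin{enumerate}[1)]
\item For $|S|=1$ and $n=2$, the supremum of $\Tr(D_{add})/t_{opt}$ is $4$, and $\Tr(B^+)/t_{opt}$ is unbounded.
\item For $|S|=2$ and $n=3$, the ratio $\Tr(D_{add})/t_{opt}$ is unbounded.
\end{enumerate}
\end{theorem}

With two sensitive inputs, the additive solution can thus perturb the wrong directions, and no later processing repairs the loss. The explicit release in part~2) of Theorem~\ref{Th:trace} is within a factor of two of the optimum on all such problems.

\section{Discussion}\label{sec:discussion}

We have determined the accuracy that privacy-aware GP regression can attain under arbitrary mappings, and have constructed releases that attain it. The construction is exact for matrix accuracy bounds, for the worst-direction error, and for the total error when $p=1$. For the total error with $p\geq2$ we give an approximation scheme and no closed form.

Our operation counts assume exact arithmetic. As Example~\ref{Ex:1} shows, $T$ can have a repeated eigenvalue at the optimum, so an implementation may prefer a slightly larger $\lambda$. Finally, the guarantee \eqref{privacy} is relative to the GP prior. It does not cover a user who holds further observations of $f$.

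\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\appendix

\section{Proof of Lemma \ref{Le:reduction}}

For a finite set $X_0$, the residual $f(X_0)-m(X_0)-K_{X_0,X}C^{-1}(Y-M)$ is independent of $(Y,W)$. Hence
\begin{equation}\label{postcov}
\Cov[f(X_0)\mid W]=K_{X_0,X_0}-K_{X_0,X}C^{-1}(C-\Cov[Y\mid W])C^{-1}K_{X,X_0}.
\end{equation}
For $A\geq0$, the three inequalities
\begin{equation}\label{equiv}
K_{S,X}AK_{X,S}\leq\Delta,\qquad G^{1/2}AG^{1/2}\leq I,\qquad A^{1/2}GA^{1/2}\leq I
\end{equation}
are equivalent, since each says that $\lambda_{\max}(AG)\leq1$.

Let $W$ be private and $D=\E\Cov[Y\mid W]$. The law of total covariance gives $0\leq D\leq C$. Taking expectations in \eqref{privacy} and using \eqref{postcov} and \eqref{equiv}, we obtain $D\in\cD$. Since $Y-\E[Y\mid W]$ is orthogonal to all square-integrable functions of $W$, we also have $\mathcal{E}(W)\geq D$.

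Conversely, let $D\in\cD$. Then $D-DC^{-1}D\geq0$, because $0\leq C^{-1/2}DC^{-1/2}\leq I$. Under \eqref{release}, direct calculation gives $\E W=M$ and $\Cov(W)=\Cov(Y,W)=C-D$. By joint normality, $Y-W$ is independent of $W$ and has distribution $N(0,D)$. Thus $\mathcal{E}(W)=\Cov[Y\mid W]=D$, and \eqref{privacy} follows from \eqref{postcov} and \eqref{equiv}.\qed

\section{Proof of Theorem \ref{Th:main}}

We use three lemmas. The first shows that every admissible matrix gives a private release.

\begin{lemma}\label{Le:admissible}
If $R$ is admissible, then $D(R)\in\cD$.
\end{lemma}

\begin{proof}
Let $\tilde D$ be the Hermitian matrix inside the braces in \eqref{solution}. It is well defined and continuous on the set of admissible $R$, since $R^*L^TC^{-1}LR>0$.

Suppose first that $\Omega:=R^*JR>0$. For any vector $x$, put $a=\Omega^{-1}R^*x$ and $w=Jx-Ra$. Then $R^*Jw=0$. We must have $w^*Jw\leq0$, as otherwise $J$ would be positive definite on a subspace of dimension $p+1$. Therefore
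\[
x^*Jx=(Jx)^*J(Jx)=a^*\Omega a+w^*Jw\leq x^*R\Omega^{-1}R^*x.
\]
So $\Sigma:=LR\Omega^{-1}R^*L^T$ satisfies $\Sigma\geq B$ and $\Sigma\geq0$. By the Woodbury identity,
\begin{equation}\label{woodbury}
\tilde D=C-C(C+\Sigma)^{-1}C.
\end{equation}
Since $C+\Sigma\geq C$ and $C+\Sigma\geq G$, the matrix $\tilde D$ satisfies the inequalities in \eqref{feasible}.

In general, let $R_1$ consist of the first $p$ rows of $R$ and $R_2$ of the others. As $R_1^*R_1\geq R_2^*R_2$ and $R$ has rank $p$, the matrix $R_1$ is invertible. Replacing $R_2$ by $cR_2$ with $0<c<1$ makes $\Omega\geq(1-c^2)R_1^*R_1>0$. Letting $c\to1$, we see that $\tilde D$ again satisfies the inequalities in \eqref{feasible}. These are affine with real coefficients, so they also hold for the entrywise conjugate of $\tilde D$, and hence for its real part.
\end{proof}

The next lemma is the finite-dimensional case of Pontryagin's theorem. We include a standard proof, which also shows how to obtain $R$.

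\begin{lemma}\label{Le:exist}
If $JT$ is real and symmetric, then some admissible $R$ has a $T$-invariant column space. If the eigenvalues of $T$ are distinct, the eigenvector selection following Theorem~\ref{Th:main} gives such an $R$.
\end{lemma}

\begin{proof}
For $\epsilon>0$, let $T_\epsilon=T+i\epsilon J$. If $T_\epsilon x=\mu x$ with $x\neq0$, then $x^*JTx+i\epsilon\|x\|^2=\mu x^*Jx$, so $\mu$ is not real. Along $x(t)=\exp(itT_\epsilon)x$, we have
\[
\frac{d}{dt}\,x(t)^*Jx(t)=-2\epsilon\|x(t)\|^2.
\]
If $x\neq0$ lies in the spectral subspace of $T_\epsilon$ for the upper half-plane, then $x(t)\to0$ as $t\to\infty$, so $x^*Jx>0$. Letting $t\to-\infty$ shows similarly that $J$ is negative definite on the spectral subspace for the lower half-plane. The two dimensions are at most $p$ and $q$ and sum to $p+q$, so the first equals $p$.

Let $R_\epsilon$ have orthonormal columns spanning the first subspace. The relations $R_\epsilon^*R_\epsilon=I$, $R_\epsilon^*JR_\epsilon\geq0$ and $(I-R_\epsilon R_\epsilon^*)T_\epsilon R_\epsilon=0$ pass to any limit point $R$ as $\epsilon\to0$. This proves existence.

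Now suppose the eigenvalues are distinct. Eigenvectors $z,z'$ with eigenvalues $\mu,\mu'$ satisfy $(\bar\mu-\mu')z^*Jz'=0$. In an eigenvector basis, the nonsingular form $J$ is therefore block diagonal. It has a scalar block for each real eigenvalue and a $2\times2$ block with zero diagonal for each conjugate pair. Each $2\times2$ block has one positive eigenvalue. Hence exactly $p$ vectors are selected, and $R^*JR$ is diagonal and PSD.
\end{proof}

The third lemma is the main step. It turns an eigenvalue count, valid for each $\tau$ separately, into positivity on one fixed subspace. Write $n_-(F)$ for the number of negative eigenvalues of a Hermitian matrix $F$.

\begin{lemma}\label{Le:pencil}
Let $JT$ be Hermitian, and suppose that $F_\tau:=J(I-\tau T)$ has $n_-(F_\tau)=q$ for all $\tau\in[0,1)$. If $R$ is admissible and its column space is $T$-invariant, then $R^*F_1R\geq0$.
\end{lemma}

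\begin{proof}
Let $\cR$ be the column space of $R$, and let $\cR'=\{w:R^*Jw=0\}$, which has dimension $q$. For $z\in\cR$ and $w\in\cR'$, invariance gives $w^*F_\tau z=w^*J(z-\tau Tz)=0$. So $\cR$ and $\cR'$ are orthogonal under every form $F_\tau$.

Put $\cI=\cR\cap\cR'$ and $k=\dim\cI$, and choose complements
\[
\cR=\cI\oplus\cR_1,\qquad \cR'=\cI\oplus\cR_2.
\]
The subspace $\cR+\cR'=\cI\oplus\cR_1\oplus\cR_2$ has codimension $k$, and $\cI$ is $F_\tau$-orthogonal to all of it. Let $a(\tau)$ and $b(\tau)$ count the negative eigenvalues of the form $F_\tau$ on $\cR_1$ and $\cR_2$, respectively. Restriction to a subspace of codimension $k$ removes at most $k$ negative eigenvalues. Thus
\begin{equation}\label{count}
q\leq k+a(\tau)+b(\tau),\qquad 0\leq\tau<1.
\end{equation}

Equality holds in \eqref{count} when $F_\tau$ is nonsingular. Indeed, by dimension, $\cI$ and $\cR+\cR'$ are then the $F_\tau$-orthogonal complements of each other. So the form is nondegenerate on $\cR_1\oplus\cR_2$. The $F_\tau$-orthogonal complement of $\cR_1\oplus\cR_2$ is a nondegenerate space of dimension $2k$. It contains the $k$-dimensional subspace $\cI$, on which the form vanishes, and so it contributes exactly $k$ negative eigenvalues.

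The form $F_0=J$ is positive definite on $\cR_1$. To see this, note that it is PSD on $\cR$. By the Cauchy--Schwarz inequality, any $z\in\cR$ with $z^*Jz=0$ is $J$-orthogonal to $\cR$, and hence lies in $\cI$.

Suppose that $F_\tau$ first fails to be positive definite on $\cR_1$ at some $\tau_0\in(0,1)$. Then $a(\tau_0)=0$, and $z^*F_{\tau_0}z=0$ for some nonzero $z\in\cR_1$. By \eqref{count}, $b(\tau_0)=q-k=\dim\cR_2$, so $F_{\tau_0}$ is negative definite on $\cR_2$. Take $\tau$ slightly larger than $\tau_0$. By continuity, $b(\tau)=q-k$. We have $a(\tau)\geq1$, since $z^*F_\tau z$ is affine in $\tau$, positive at $0$ and zero at $\tau_0$. Also, $F_\tau$ is nonsingular, because $\det F_\tau$ is a nonzero polynomial. Equality in \eqref{count} now gives $q\geq q+1$, a contradiction.

Hence $F_\tau$ is PSD on $\cR=\cI\oplus\cR_1$ for all $\tau\in[0,1)$. Letting $\tau\to1$ completes the proof.
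\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:main}]
We begin with the lower bound. For $D\in\cD$, let $A=C^{-1}(C-D)C^{-1}$. Then $0\leq A\leq C^{-1}$, so $A^{1/2}CA^{1/2}\leq I$. By \eqref{equiv}, also $A^{1/2}GA^{1/2}\leq I$. Averaging gives $A^{1/2}C_\tau A^{1/2}\leq I$, that is, $A\leq C_\tau^{-1}$. Therefore
\begin{equation}\label{lower}
D\geq\Phi_\tau\quad\text{for all }D\in\cD\text{ and }\tau\in[0,1).
\end{equation}

Next we prove part~3). Lemmas~\ref{Le:exist} and~\ref{Le:admissible} give the existence of $R$ and show that $D(R)\in\cD$. Replacing $(Q,\lambda)$ by $(Q/\lambda,1)$ only rescales $T$. We may thus assume $\lambda=1$, so that $Q^{1/2}\Phi_\tau Q^{1/2}\leq I$ for all $\tau\in[0,1)$.

Let $N_\tau=J+\tau L^TC^{-1}L$. Since $C_\tau=C+\tau LJL^T>0$, we have
\[
\det N_\tau=\det J\,\det C_\tau/\det C\neq0,\qquad 0\leq\tau<1.
\]
By continuity, $n_-(N_\tau)=q$ on this interval. The Woodbury identity gives $\Phi_\tau=\tau LN_\tau^{-1}L^T$, and \eqref{T} gives $F_\tau=J(I-\tau T)=N_\tau-\tau L^TQL$. Block elimination in
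\[
\begin{pmatrix}N_\tau&\sqrt\tau\,L^TQ^{1/2}\\ \sqrt\tau\,Q^{1/2}L&I\end{pmatrix}
\]
shows that this matrix is congruent to both $\diag(F_\tau,I)$ and $\diag(N_\tau,\,I-Q^{1/2}\Phi_\tau Q^{1/2})$. By Sylvester's law of inertia, $n_-(F_\tau)=q$. Lemma~\ref{Le:pencil} now yields
\[
R^*L^TQLR\leq R^*N_1R.
\]
So the $n\times p$ matrix $P=Q^{1/2}LR(R^*N_1R)^{-1/2}$ satisfies $P^*P\leq I_p$. It follows that $PP^*\leq I_n$ and $\Tr(PP^*)\leq p$. Since $Q^{1/2}D(R)Q^{1/2}=\operatorname{Re}(PP^*)$, part~3) is proved.

For part~2), inequality \eqref{lower} shows that the minimum is at least $\lambda_{opt}(Q)$. Part~3) shows that it is at most every $\lambda>\lambda_{opt}(Q)$.

In part~1), necessity is \eqref{lower}. Conversely, \eqref{test} implies $U\geq\Phi_0=0$. For $\epsilon>0$, part~3) with $Q=(U+\epsilon I)^{-1}$ and $\lambda=1$ gives $D\in\cD$ with $D\leq U+\epsilon I$. Let $\epsilon\to0$ and use the compactness of $\cD$.
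\end{proof}

\section{Proof of Theorem \ref{Th:trace}}

We first record some properties of $\Phi_\tau$. The matrix $\bar B=C^{-1/2}BC^{-1/2}$ satisfies $\bar B\geq-I$, and
\begin{equation}\label{whiten}
\Phi_\tau=\tau C^{1/2}\bar B(I+\tau\bar B)^{-1}C^{1/2}.
\end{equation}
For $b\geq-1$, the function $b/(1+\tau b)$ is nonincreasing in $\tau\in[0,1)$. Hence
\begin{equation}\label{monotone}
\Phi_\tau/\tau\leq\Phi_{\tau'}/\tau'\leq B,\qquad 0<\tau'\leq\tau<1.
\end{equation}
Let $g=\lambda_{\max}(C^{-1}G)$. It exceeds $1$ because $p\geq1$, and the largest eigenvalue of $\bar B$ is $g-1$. By \eqref{whiten} and $B\leq(g-1)C$,
\[
\ell\geq\lambda_{\min}(C)\frac{g-1}{g+1}>0,\qquad \Tr(B^+)\leq p(g-1)\lambda_{\max}(C).
\]
This proves the upper bound on $\rho$. Write $B^+=L_+L_+^T$, where $L_+$ has $p$ columns. Then $D_{add}\in\cD$ by Lemma~\ref{Le:admissible}, and
\begin{equation}\label{addform}
D_{add}=L_+(I+L_+^TC^{-1}L_+)^{-1}L_+^T.
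\end{equation}
Together with \eqref{lower}, this gives
\begin{equation}\label{chain}
0<\ell\leq\lambda_{opt}(I)\leq t_{opt}\leq\Tr(D_{add})<\Tr(B^+)=\rho\ell.
\end{equation}

\paragraph{Part 1).}
Put $E=C^{-1}G^{1/2}$. For small $c>0$, the matrix $(1-c)C$ satisfies all inequalities in \eqref{feasible} strictly. By SDP duality under strict feasibility \citep{vb}, there are $\Lambda_0,\Lambda_1,\Lambda_2\geq0$ with
\[
I=\Lambda_0-\Lambda_1+E\Lambda_2E^T
\]
such that every minimizer $D$ satisfies
\[
\Lambda_0D=0,\qquad \Lambda_1(C-D)=0,\qquad \Lambda_2\{I-E^T(C-D)E\}=0.
\]
Let $F$ be the difference of two minimizers. Then $\Lambda_0F=\Lambda_1F=0$ and $\Lambda_2E^TFE=0$. The first two identities give $F=E\Lambda_2E^TF$. Multiplying on the right by $E$, we get $FE=0$. Thus $E^TF=0$, and so $F=0$.

If a private mapping attains $t_{opt}$, Lemma~\ref{Le:reduction} gives $D\in\cD$ with $D\leq\mathcal{E}(W)$. Comparing traces shows that $\mathcal{E}(W)=D=D_{opt}$. The converse is immediate.

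\paragraph{Part 2).}
The inequalities follow from \eqref{chain} and part~3) of Theorem~\ref{Th:main}. For $p=1$ they are equalities, and uniqueness gives $D(R)=D_{opt}$.

\paragraph{Part 3).}
Write $t=t_{opt}$, $u_k=\Tr(U_k)$, $a_k=\Tr(\Pi_kU_k)$ and $u=u_{\nu+1}$. If $\Pi_{kj}$ is the projection onto the range of $P_{kj}$, then \eqref{lower} gives
\[
\Tr(P_{kj})=\Tr\{\Pi_{kj}(\Phi_{\tau_j}-U_k)\}\leq\Tr\{\Pi_{kj}(D_{opt}-U_k)\}.
\]
Therefore
\begin{equation}\label{step}
\Tr(\hat U_k)\leq u_k-a_k+\Tr(\Pi_kD_{opt}).
\end{equation}

Since $0\leq\eta\Pi_k\leq\varepsilon I$, we have $\exp(\eta\Pi_k)\leq I+\theta\Pi_k$. The Golden--Thompson inequality states that $\Tr(e^{A+A'})\leq\Tr(e^Ae^{A'})$ for symmetric $A,A'$ \citep{bhatia}. It gives $(1+\theta)u_{k+1}\leq u_k+\theta a_k$, or equivalently $u_k-a_k\leq(1+1/\theta)(u_k-u_{k+1})$. Summing, and using $1/(2\eta)\leq1+1/\theta\leq2/\eta$ and $u_1=\ell\leq t$, we obtain
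\begin{equation}\label{sum1}
\eta\sum_{k=1}^\nu(u_k-a_k)\leq2t-u/2.
\end{equation}

The update also implies
\[
\eta\sum_{k=1}^\nu\Pi_k=\log U_{\nu+1}-\log U_1+\nu\log(1+\theta)I\leq\{\log(nu/\ell)+\nu\theta\}I.
\]
From $t\leq\rho\ell$ and $\log x\leq x-1$, we have $\log(nu/\ell)\leq\log(2n\rho)+u/(2t)-1$. Hence
\begin{equation}\label{sum2}
\eta\sum_{k=1}^\nu\Tr(\Pi_kD_{opt})\leq t\log(2n\rho)+u/2-t+\nu\theta t.
\end{equation}
Averaging \eqref{step} over $k$ and using \eqref{sum1} and \eqref{sum2}, we find
\[
\Tr(\hat U)\leq\left\{1+\varepsilon+\frac{1+\log(2n\rho)}{\nu\eta}\right\}t\leq(1+2\varepsilon)t.
\]
As $\tau_r\Tr(B^+)\leq\varepsilon\ell\leq\varepsilon t$, it follows that $\Tr(U)\leq(1+6\varepsilon)t$.

It remains to check \eqref{test}. By construction, $\hat U>0$ and $\hat U\geq\Phi_{\tau_j}$ for $j=1,\ldots,r$. If $\tau_j\leq\tau<\tau_{j-1}$ for such a $j$, then \eqref{monotone} gives $\Phi_\tau\leq(\tau/\tau_j)\hat U\leq(1+\varepsilon)\hat U$. If $\tau<\tau_r$, it gives $\Phi_\tau\leq\tau B\leq\tau_rB^+$. Thus $U>0$ satisfies \eqref{test}. By Theorem~\ref{Th:main}, $D_\varepsilon\in\cD$ and $D_\varepsilon\leq U$. The procedure uses $O(r\nu)$ spectral decompositions, and $r=O(\varepsilon^{-1}\log(2\rho/\varepsilon))$.\qed

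\section{Proof of Theorem \ref{Th:kernel}}

Write $\cD(S_0)$ for the set \eqref{feasible} with $G=G(S_0)$. For finite $X_0\subset X_*$, put
\[
P=K_{X_0,X}C^{-1},\qquad \Psi=\Xi_{X_0,X_0}-K_{X_0,X_0}+PCP^T.
\]
By \eqref{postcov}, accuracy on $X_0$ means that $PDP^T\leq\Psi$, where $D=\E\Cov[Y\mid W]$. Inequality \eqref{kerneltest} reads $P\Phi_\tau P^T\leq\Psi$. Necessity in part~1) follows from Lemma~\ref{Le:reduction} and \eqref{lower}, whose proofs do not require $p\geq1$.

For sufficiency, note that $\Psi\geq0$ by the case $\tau=0$. Fix $S_0$, $X_0$ and $\epsilon>0$, and let $Q=P^T(\Psi+\epsilon I)^{-1}P$. For symmetric $A$, the condition $\lambda_{\max}(QA)\leq1$ is equivalent to $PAP^T\leq\Psi+\epsilon I$. So $\lambda_{opt}(Q)\leq1$, and by Theorem~\ref{Th:main} the compact set
\[
\{D\in\cD(S_0):\ PDP^T\leq\Psi+\epsilon I\}
\]
is non-empty. (If $G(S_0)\leq C$, it contains $0$.) By the first form in \eqref{equiv}, these sets shrink as $S_0$ and $X_0$ grow and $\epsilon$ decreases. They therefore have the finite intersection property, and hence a common point $D$. The mapping \eqref{release} with this $D$ is private on $S$ and accurate on $X_*$.

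For part~2), let $c\in\mathbb{R}^n$. The number $c^TG(S_0)c$ is the squared norm of the projection of $\sum_ic_iK(\cdot,x_i)$ onto the span of $\{H(\cdot,s):s\in S_0\}$. The union of these spans is dense in $\mathcal{N}_H(S)$. Thus $c^TG(S)c=\sup_{S_0}c^TG(S_0)c$; compare Theorem~2 of \citet{tuo}. By the third form in \eqref{equiv}, the intersection of the sets $\cD(S_0)$ is the set \eqref{feasible} with $G=G(S)$. This gives Lemma~\ref{Le:reduction} for privacy on $S$. Theorems~\ref{Th:main} and~\ref{Th:trace} and the argument for part~1) then apply with this $G$.\qed

\section{Proof of Theorem \ref{Th:compare}}

The first assertion is contained in \eqref{chain}.

\paragraph{The factor of four.}
Let $p=1$. Write $B^+=\sigma vv^T$ with $\|v\|=1$, and put $a=\sigma v^TC^{-1}v$. By \eqref{addform}, $\Tr(D_{add})=\sigma/(1+a)$. Substituting $C=C_\tau-\tau B$ in \eqref{Phi} gives $\Phi_\tau=\tau B-\tau^2BC_\tau^{-1}B$. Since $Bv=\sigma v$ and $C_\tau\geq(1-\tau)C$,
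\[
t_{opt}\geq v^T\Phi_\tau v\geq\sigma\tau\left(1-\frac{a\tau}{1-\tau}\right).
\]
At $\tau=1/(2+2a)$, the right side equals $\sigma/(2+4a)$, which exceeds $\Tr(D_{add})/4$.

\paragraph{A family of examples.}
Let $n=p+1$, and let $S$ consist of the first $p$ design points. For $y\in\mathbb{R}^p$ with $\|y\|\leq1$, the matrix $R_y=(I_p,y)^T$ is admissible for $J=\diag(I_p,-1)$. Fix $w,v\in\mathbb{R}^p$ with $\|w\|<1$ and $\|v\|=1$, and let $z=(w^T,1)^T$. Then $R_w^TJz=0$, and $(R_w,z)$ is invertible. For $\epsilon>0$, define
\[
\Gamma=J\{R_w(vv^T+\epsilon I)R_w^T+\epsilon zz^T\}J.
\]
This matrix is positive definite and satisfies $R_w^T\Gamma z=0$. Let $L$ be the inverse of the lower Cholesky factor of $\Gamma^{-1}$, so that $L$ is lower triangular and $L^TL=\Gamma$. Set
\[
C=L\diag(\beta I_p,1)L^T,\qquad \beta=\alpha/(1-\alpha).
\]

We can realize $C$ as $K_{X,X}$. Take a continuous positive definite kernel $K^0$, scaled so that $K^0_{X,X}\leq C$, and a continuous map $\phi:\mathbb{R}^d\to\mathbb{R}^n$ that sends $x_i$ to the $i$-th coordinate vector. Then $K(x,x')=K^0(x,x')+\phi(x)^T(C-K^0_{X,X})\phi(x')$ has the required properties.

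Let $L_1$ consist of the first $p$ columns of $L$, and let $L_{11}$ be its top $p\times p$ block. Triangularity gives $K_{X,S}=\beta L_1L_{11}^T$ and $K_{S,S}=\beta L_{11}L_{11}^T$. Hence $G=(\beta/\alpha)L_1L_1^T=(1+\beta)L_1L_1^T$, and
\[
B=LJL^T,\qquad J+L^TC^{-1}L=\diag(I_p/\alpha,\,0).
\]
It follows from \eqref{solution} that $\Tr(D(R_y))=\alpha\Tr(R_y^T\Gamma R_y)$.

Put $\Omega=I-ww^T$. Inverting $(R_w,z)^TJ(R_w,z)=\diag(\Omega,\|w\|^2-1)$ yields
\[
B=LR_w\Omega^{-1}R_w^TL^T-\frac{Lzz^TL^T}{1-\|w\|^2}.
\]
This is a difference of PSD matrices whose ranges are orthogonal, because $R_w^T\Gamma z=0$. So the first term is $B^+$, and \eqref{woodbury} gives $D_{add}=D(R_w)$. Also, $t_{opt}\leq\Tr(D(R_v))$ by Lemma~\ref{Le:admissible}.

Let $c=w^Tv$. Since $R_y^TJR_wv=v-cy$, letting $\epsilon\to0$ gives
\begin{gather*}
\Tr(D_{add})\to\alpha\|v-cw\|^2,\qquad \Tr(D(R_v))\to\alpha(1-c)^2,\\
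\Tr(B^+)=\Tr\{(vv^T+\epsilon I)\Omega\}\to1-c^2.
\end{gather*}

\paragraph{Part 1).}
Take $p=1$, $v=1$ and $0<w<1$. The limits above show that
\[
\liminf_{\epsilon\to0}\frac{\Tr(D_{add})}{t_{opt}}\geq(1+w)^2,\qquad
\liminf_{\epsilon\to0}\frac{\Tr(B^+)}{t_{opt}}\geq\frac{1+w}{\alpha(1-w)}.
\]
As $w\to1$, these bounds tend to $4$ and to infinity.

\paragraph{Part 2).}
Take $p=2$, $v=(\cos\varphi,\sin\varphi)^T$ and $w=(\cos\varphi,0)^T$, with $0<\varphi<\pi/2$. Then $(1-c)^2=\sin^4\varphi$ and $\|v-cw\|^2\geq\sin^2\varphi$. Hence
\[
\liminf_{\epsilon\to0}\frac{\Tr(D_{add})}{t_{opt}}\geq\frac{1}{\sin^2\varphi},
\]
which tends to infinity as $\varphi\to0$.\qed

\end{document}
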